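# Supports that are easy to rank can still suffer from the curse of ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model head can be asked to rank the $k$ valid next tokens above all others, or to give them the right probabilities. For uniform targets, Zucchet, Lee and Linderman showed that embedding dimension $2k$ suffices for the second task, and is needed when every set of $k$ tokens can occur. That family is already hard to rank, which leaves the hope that structured families are much cheaper. We show that ease of ranking gives no such guarantee. For every $\varepsilon\in(0,1)$ and infinitely many $k$, we construct a distribution over size-$k$ supports, in a vocabulary of size $d=k^{O_\varepsilon(1)}$, that can be ranked exactly in dimension $O_\varepsilon(\log k)$. Yet every linear-softmax head of dimension at most $k^{1-\varepsilon}$ has forward KL divergence at least $(1-\varepsilon)\log d$ on almost all of these supports. A second construction, based on number fields, is ranked in dimension $14$ and costs $\frac19\log d$ up to dimension $d^c$, for a small absolute $c>0$. Both bounds allow arbitrary weights, biases and embeddings. The examples are synthetic and the results are asymptotic.

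## 1 Introduction

The output layer of a language model maps an $h$-dimensional embedding to a distribution over $d\gg h$ tokens, which restricts the distributions it can express [2, 3]. Zucchet, Lee and Linderman [1] tie this restriction to ambiguity. When $d\ge 2k+2$, the least dimension that represents all uniform distributions on $k$ tokens is $2k$.

Their analysis separates two goals: placing the valid tokens on top, and matching their distribution in KL divergence. On the unstructured data they consider, both costs grow in essentially the same way with $k$. They also suggest that structure in the data may soften the curse.

We test this suggestion on a strong form of structure, namely that a very small head already ranks every support correctly. Such a head knows which tokens are valid, and all that remains is to equalize their probabilities and suppress the rest. Our examples show that this last step can be the expensive one:

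> *Ranking the valid tokens can be exponentially cheaper than modeling them.*

The paper makes three contributions.

- We construct supports that are ranked in dimension $O_\varepsilon(\log k)$, but on which dimension $k^{1-\varepsilon}$ barely improves on a uniform guess (Section 3.1). The exponent of $k$ in the $2k$ construction is therefore optimal even for such supports.
- We construct supports that are ranked in dimension $14$ but need dimension polynomial in $d$ to be modeled (Section 3.2). No function of the ranking dimension alone bounds the dimension needed for a small KL divergence.
- We derive both results from one argument that needs no bound on the norm or precision of the parameters (Section 4).

## 2 Ranking and modeling as two tasks for a linear head

**Languages.** We work in the model of [1]. A context has a support $S\subseteq[d]$ of size $k$, and its target $p_S$ is uniform on $S$. We call a probability distribution over such supports a *language*. The backbone is ideal, so each support may receive any embedding.

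**Ranking.** The *ranking dimension* of a language is the least $h$ for which some $W\in\mathbb R^{d\times h}$ has the following property: every support $S$ of positive probability has an embedding $e$ with
$$\min_{j\in S}(We)_j>\max_{j\notin S}(We)_j .$$
It is within one of the sign rank of the support–token incidence matrix.

**Modeling.** The loss of a head $W$ on a support $S$ is
$$\mathcal L_W(S)=\inf_{e\in\mathbb R^h}D_{\mathrm{KL}}\big(p_S\,\|\,\mathrm{softmax}(We)\big).$$
In our lower bounds the head may also add a fixed bias vector to the logits. A uniform guess has loss $\log(d/k)$.

**Surprisals lie in a small subspace.** For a prediction $\hat p$, let $G(j)=-\log\hat p_j$ be its *surprisal*, and write $\langle G\rangle_X$ for the average of $G$ over a set $X$. All surprisals of a head lie in one subspace $V\subseteq\mathbb R^d$ of dimension at most $h+2$. It is spanned by the columns of $W$, the bias and the constants. Moreover,
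$$G\ge0,\qquad \sum_j \exp(-G(j))=1,\qquad D_{\mathrm{KL}}(p_S\|\hat p)=\langle G\rangle_S-\log k. \tag{1}$$
The lower bounds use nothing else about the head.

## 3 Easy-to-rank supports can require large embeddings

In both theorems, the probability is over a support $S$ drawn from the language, and the $o(1)$ is uniform over heads.

### 3.1 Logarithmic ranking dimension: the $2k$ construction can be nearly optimal

> **Theorem 1 (Optimal exponent).** For every $\varepsilon\in(0,1)$ there are a constant $C$ and a sequence of languages with $k\to\infty$, $d\le k^C$ and ranking dimension at most $C\log k$, such that every head of dimension $h\le k^{1-\varepsilon}$ satisfies
> $$\mathcal L_W(S)\ge(1-\varepsilon)\log d\qquad\text{with probability }1-o(1).$$

Both the dimension and the loss are tight up to $\varepsilon$. Dimension $2k$ gives zero loss [1], and a uniform guess gives a loss below $\log d$. The proof is in Appendix C.

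### 3.2 Constant ranking dimension: the gap is unbounded

> **Theorem 2 (Constant versus polynomial).** There are an absolute constant $c>0$ and a sequence of languages with $d\to\infty$ and ranking dimension at most $14$, such that every head of dimension $h\le d^c$ satisfies
> $$\mathcal L_W(S)\ge\tfrac19\log d\qquad\text{with probability }1-o(1).$$

The proof is in Appendix D.

**Relation to earlier dimension bounds.** The lower bound of [1] concerns exact representation of all $k$-sets. That family needs dimension of order $k$ just to be ranked; see [5] for the classical construction and [6] for the cost of a margin. The rank argument of Yang et al. [2] also concerns exact representation. Basri and Jacobs [4] study how many leading probabilities a head can prescribe. None of these results compares ranking and modeling on the same structured family.

The closest separations come from communication complexity. Sign rank can be far smaller than approximate rank [7, 8], and this gap can be as large as $3$ versus a polynomial [9]. Bun and Juvekar [10] recently showed that sign rank can grow exponentially under intersection. These results concern bounded approximations, or representations that are correct at every entry. They do not directly bound $\mathcal L_W$, because off-support logits may be arbitrarily negative and accepting $o(k)$ invalid tokens costs only $o(1)$. We are not aware of an earlier polynomial lower bound in KL divergence for uniform targets of constant or logarithmic ranking dimension.

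## 4 Roots of the separation

Each of our supports contains a set of $o(k)$ tokens, which we call *anchors*, and the graph of a random polynomial. The two parts are drawn independently.

### 4.1 Anchors: a few valid tokens limit the range of many logits

By (1), a small loss bounds the surprisal of every valid token. It says nothing directly about invalid tokens, whose surprisal could be huge. Anchors extend the bound to most tokens of a much larger *block*.

Suppose that a random token of the block forms, with some of the anchors, a set in which that token cannot be singled out. Among any collection of vectors in $\mathbb R^r$, there are at most $r$ that express all others with coefficients in $[-1,1]$. This is an Auerbach basis, or barycentric spanner [11]. The block token is rarely among these $r$, so its surprisal is usually at most the total surprisal of the anchors (Appendix A).

For Theorem 1, the anchors come from Nisan–Wigderson designs [12]. For Theorem 2, they must be cut out by a single equation of constant rank, and we build them in number fields of bounded root discriminant. This use of such fields follows the sum–product counterexample of Bloom, Sawin, Schildkraut and Zhelezov [13]. Goh and Hatami later applied it to communication complexity (see [14]).

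### 4.2 Graphs: logits of limited range cannot isolate a thin set

Give the tokens of the block coordinates $(u,v)$, and declare the graph $v=\lceil\phi(u)\rceil$ of a low-degree polynomial valid. The score $-(v-\phi(u)-\frac12)^2$ ranks this graph first in constant dimension. To turn it into a sharp distribution, however, one must give distant tokens very large surprisals, which the anchors forbid.

Appendix B shows that other scores fail as well. It draws $\phi$ as a sum of random polynomials at separated scales, and compares the graph with a nested sequence of bands around it. Each comparison reduces the error by a power of the number of points $u$. In the end, the average surprisal on most of a band far larger than the graph is essentially no greater than on the graph. Since probabilities sum to one, this forces a large loss. Each comparison uses Lewis's change of density [15], in a role similar to that of isotropic position in Forster's sign rank bound [16].

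## 5 Discussion

**Truncation can replace many dimensions.** Apply top-$k$ sampling to a ranking head and let the temperature tend to infinity. The output converges to $p_S$. On the languages of Theorem 2, a truncated head of dimension $14$ is thus exact in the limit, while every plain head of dimension $d^c$ has a diverging loss. This gives a quantitative example for the view that truncation repairs errors caused by the softmax bottleneck [17].

The same holds for monotone nonlinearities on the logits [18]. With one more coordinate, the logits can be made positive on $S$ and negative elsewhere. Applying $z\mapsto\beta\tanh(\beta z)$ with $\beta\to\infty$ then yields $p_S$.

**How far do the results reach?** The languages are built for the proof, and we make no claim about natural text. The constant $C$ is very large and $c$ is very small. The argument is specific to the forward KL divergence, which is the excess training loss and does not allow a model to discard the anchors. It gives no bound in total variation. We also do not know whether constant ranking dimension is compatible with the exponent $1-\varepsilon$ of Theorem 1.

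# Appendix

## Notation

| Symbol | Meaning |
|---|---|
| $V$, $r$ | subspace of surprisals, and a bound on its dimension |
| $\langle G\rangle_X$ | average of $G$ over $X$ |
| $A_x$, $Y_x$, $F$ | anchors, block and frame |
| $P$ | number of grid points $u$ |
| $B$, $X_l$ | graph, and band of width $T_l$ containing it |
| $\mu$ | number of tokens sharing coordinates $(u,v)$ |

## A Theoretical results on anchors

**Definition (Anchor system).** An *anchor system* with parameters $(a,\eta,\kappa)$ consists of three jointly distributed finite random objects: a label $x$, a token $j$, and a set of tokens $F$ called the frame. The label determines disjoint sets of tokens $A_x$ and $Y_x$ with $|A_x|\le a$. We require:

- **(A1)** Given $x$, the token $j$ is uniform on $Y_x$. Moreover, $j\in F\subseteq A_x\cup\{j\}$.
- **(A2)** Every map $\sigma$ from frames to tokens satisfies $\Pr[\sigma(F)=j]\le\eta$.
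- **(A3)** For every $x$ and every $j'\in A_x$, we have $\Pr[j'\in F\mid x]\le\kappa$.

**Lemma 3 (Anchors control the block).** Let $V\subseteq\mathbb R^d$ have dimension at most $r$. There are sets $E_x\subseteq Y_x$ with $\mathbb E\big[|E_x|/|Y_x|\big]\le2r\eta$ such that, for every $x$ and every nonnegative $G\in V$,
$$\langle G\,1_{E_x^c}\rangle_{Y_x}\le2\kappa\sum_{j'\in A_x}G(j').$$

*Proof.* For a frame $F$, consider the functionals $G\mapsto G(i)$ on $V$, for $i\in F$. Among them, choose a basis of their span with the largest absolute determinant. Let $\Sigma(F)\subseteq F$ be its index set, so $|\Sigma(F)|\le r$.

By Cramer's rule, each of these functionals is a combination of the basis with coefficients in $[-1,1]$. If $j\notin\Sigma(F)$, then $\Sigma(F)\subseteq F\cap A_x$. In that case $G(j)\le\sum_{F\cap A_x}G$ for all nonnegative $G\in V$.

Applying (A2) to each element of $\Sigma(F)$ in turn gives $\Pr[j\in\Sigma(F)]\le r\eta$. Define
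$$E_x=\big\{y\in Y_x:\ \Pr[j\in\Sigma(F)\mid x,\,j=y]>\tfrac12\big\}.$$
Markov's inequality gives the bound on its density. For $y\in Y_x\setminus E_x$,
$$G(y)\le2\,\mathbb E\Big[\sum_{F\cap A_x}G\ \Big|\ x,\,j=y\Big].$$
Average over $y$ and use (A1) and (A3). ∎

## B Theoretical results on polynomial graphs

### B.1 Setup and statement

Fix an even integer $m\ge2$ and an integer $J\ge1$. In this appendix $C$ depends only on $m$, and asymptotics refer to an integer $L\to\infty$. Put
$$\nu=(m-1)^2,\qquad U=\{1/L,2/L,\dots,1\}^\nu,\qquad P=|U|=L^\nu,\qquad\Lambda=P^{m+3}.$$
For arbitrary integers $T,\mu\ge1$, let $T_l=T\Lambda^l$ and
$$Y=U\times\{0,\dots,T_J-1\}\times[\mu].$$

Let $\rho$ be the number of monomials of degree at most $m-1$ in $\nu$ variables. For $l=1,\dots,J$, let $\psi_l$ be a polynomial of that degree with coefficients uniform on $[0,T_l/(2\rho)]$, all independent. Then $0\le\psi_l\le T_l/2$ on $U$. Because of the constant coefficient, each $\psi_l(u)$ has density at most $2\rho/T_l$.

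Set $\phi_l=\psi_{l+1}+\dots+\psi_J$, with $\phi_J=0$, and $\phi=\phi_0$. Define the bands and the graph by
$$X_l=\{(u,v,\iota):\ \phi_l(u)\le v<\phi_l(u)+T_l\},\qquad B=\{(u,v,\iota):\ v=\lceil\phi(u)\rceil\},$$
where $u\in U$, $v\in\mathbb Z$ and $\iota\in[\mu]$. Then $B\subseteq X_0\subseteq\dots\subseteq X_J=Y$, with $|B|=P\mu$ and $|X_l|=P\mu T_l$. Finally, put $\theta=P^{-1/(16m)}$.

**Proposition 4 (The graph controls a band).** Let $V\subseteq\mathbb R^Y$ have dimension at most $r\le P^{m/(m+6)}$, and let $E\subseteq Y$ satisfy $|E|=o(|Y|)$. With probability $1-o(1)$, there is a set $\Omega\subseteq X_0$ of size $(1-o(1))|X_0|$ such that every nonnegative $G\in V$ satisfies
$$\langle G1_\Omega\rangle_{X_0}\le\frac{\langle G\rangle_B}{1-\theta}+\theta^J\langle G1_{E^c}\rangle_Y .$$

The proposition follows by iterating the next lemma, whose proof comes afterwards.

**Lemma 5 (One scale).** Let $L$ be large and $1\le l\le J$. Fix $\psi_{l+1},\dots,\psi_J$ and a subspace $V'\subseteq\mathbb R^Y$ of dimension at most $r\le P^{m/(m+6)}$. These determine a set $H\subseteq X_l$ with $|H|\le|X_l|/\log P$ and the following property. With probability at least $1-P^{-1/16}$ over $\psi_1,\dots,\psi_l$, every $g\in V'$ satisfies
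$$\big|\langle g1_{H^c}\rangle_{X_{l-1}}-\langle g1_{H^c}\rangle_B\big|\le\theta\,\langle|g|\rangle_{X_l}.$$

*Proof of Proposition 4.* Put $E_J=E$. For $l=J,\dots,1$, apply Lemma 5 to $V'=\{G1_{E_l^c}:G\in V\}$. Call the resulting set $H_l$, and put $E_{l-1}=E_l\cup H_l$. Both $E_l$ and $H_l$ depend only on $\psi_{l+1},\dots,\psi_J$, as the lemma requires.

With probability at least $1-JP^{-1/16}$, all $J$ conclusions hold. For nonnegative $G\in V$ they give
$$\langle G1_{E_{l-1}^c}\rangle_{X_{l-1}}\le\langle G\rangle_B+\theta\,\langle G1_{E_l^c}\rangle_{X_l}.$$
Iterating proves the inequality, with $\Omega=X_0\setminus E_0$.

Given $\psi_{l+1},\dots,\psi_J$, a fixed point of $X_l$ lies in $X_0$ with probability at most $2\rho T_0/T_l$. Applying this to each $H_l$, and to $E$ with $l=J$, gives
$$\mathbb E\,\frac{|E_0\cap X_0|}{|X_0|}\le2\rho\Big(\frac{|E|}{|Y|}+\frac J{\log P}\Big)=o(1).$$
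Markov's inequality completes the proof. ∎

### B.2 Proof of Lemma 5

We use the $L_1$ case of Lewis's theorem [15]. For a finite set $X$, every $r'$-dimensional subspace of $\mathbb R^X$ has a basis $f=(f_1,\dots,f_{r'}):X\to\mathbb R^{r'}$ with
$$\big\langle ff^\top/|f|\big\rangle_X=I. \tag{2}$$
Here $|f|$ is the Euclidean norm, and points where $f=0$ contribute zero.

**Step 1: Reduce to a scalar moment.** Take such a basis for the restriction of $V'$ to $X_l$. If that restriction is zero, there is nothing to prove. The trace of (2) gives $\langle|f|\rangle_{X_l}\le r$. Put
$$R=r\log P,\qquad H=\{|f|>R\},\qquad\hat f=f/|f|,\qquad\tilde f=f1_{H^c}.$$
Then $|H|\le|X_l|/\log P$, and $R\le P$ for large $L$. Let $\xi=\langle\tilde f\rangle_{X_{l-1}}-\langle\tilde f\rangle_B$. For $g=e^\top f$, the quantity to be bounded is $|e^\top\xi|$.

In the rest of this step, averages are over $X_l$. By (2),
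$$|e|^2=\langle|f|(e^\top\hat f)^2\rangle\le|e|\,\langle|g|\rangle,$$
so $|e^\top\hat f|\le|e|\le\langle|g|\rangle$. Let $m'=m/(m-1)$. Equation (2) and Hölder's inequality give
$$|e^\top\xi|=\big|\langle|f|\,(e^\top\hat f)(\hat f^\top\xi)\rangle\big|\le\langle|f|\,|e^\top\hat f|^{m'}\rangle^{1/m'}\,\Theta\le\langle|g|\rangle\,\Theta,$$
where $\Theta^m=\langle|f|(\hat f^\top\xi)^m\rangle$. The variable $\Theta$ does not depend on $g$, and
$$\mathbb E\,\Theta^m\le r\max_{|z|=1}\mathbb E\,(z^\top\xi)^m. \tag{3}$$

**Step 2: Write $z^\top\xi$ as a sum.** Fix a unit vector $z$. Condition also on $\psi_1,\dots,\psi_{l-1}$, so that only $\psi=\psi_l$ is random. Put $\omega_u=\psi_1(u)+\dots+\psi_{l-1}(u)\in[0,T_{l-1}]$. Extend $\tilde f$ by zero outside $X_l$, and define for real $t$
$$\chi_u(t)=\frac1\mu\sum_\iota z^\top\tilde f\big(u,\lceil\phi_l(u)+t\rceil,\iota\big),\qquad Z_u(t)=\frac1{T_{l-1}}\sum_{\tau=0}^{T_{l-1}-1}\big(\chi_u(t+\tau)-\chi_u(t+\omega_u)\big).$$
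Then $z^\top\xi=P^{-1}\sum_uZ_u(\psi(u))$, with $|\chi_u|\le R$ and $|Z_u|\le2R$.

By (2), $\langle(z^\top\tilde f)^2\rangle_{X_l}\le R$, so $\sum_u\int\chi_u^2\le PT_lR$. The numbers $s_u=T_l^{-1}\int Z_u^2$ therefore satisfy
$$\sum_us_u\le4PR. \tag{4}$$

**Step 3: Interpolate.** Let $u_1,\dots,u_q\in U$ be distinct, with $q\le m$, and put $\Gamma=(2L)^{m-1}$. There are polynomials $\zeta_1,\dots,\zeta_q$ of degree at most $m-1$ with $\zeta_i(u_{i'})=1_{i=i'}$, whose coefficient vectors have $\ell_1$ norm at most $\Gamma$.

Indeed, for each $i'\ne i$, pick a coordinate in which $u_i$ and $u_{i'}$ differ. The affine function of that coordinate which equals $1$ at $u_i$ and $0$ at $u_{i'}$ has coefficient norm at most $2L$. Let $\zeta_i$ be the product of these functions.

Now expand $\mathbb E\big(\sum_uZ_u(\psi(u))\big)^m$. In a given term, let $u_1,\dots,u_q$ be the distinct indices.

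**Step 4: Bound the terms in which some index occurs once.** Suppose this index is $u_1$. Adding $(\tau-\omega_{u_1})\zeta_1$ to $\psi$ turns $\chi_{u_1}(\psi(u_1)+\omega_{u_1})$ into $\chi_{u_1}(\psi(u_1)+\tau)$. It leaves the other factors unchanged.

The coefficients of $\psi$ are uniform on a cube of side $T_l/(2\rho)$, and $|\tau-\omega_{u_1}|\le T_{l-1}$. The shift therefore changes their law by at most $2\rho\Gamma/\Lambda$ in total variation. Hence the term has absolute value at most $CR^m\Gamma/\Lambda$.

**Step 5: Bound the remaining terms.** Here every index occurs at least twice, so $q\le m/2$. We claim that $(\psi(u_1),\dots,\psi(u_q))$ has density at most $C\,\Gamma^{m-2}T_l^{-q}$. This is already known for $q=1$.

For $q\ge2$, let $M$ be the $q\times\rho$ matrix of monomials evaluated at the $u_i$. Let $M'$ be the $\rho\times q$ matrix of coefficients of the $\zeta_i$. Then $MM'=I$, and the absolute values of the maximal minors of $M'$ sum to at most $\Gamma^q$. By Cauchy–Binet, some maximal minor of $M$ has absolute value at least $\Gamma^{-q}$. Conditioning on the coefficients of $\psi$ outside this minor bounds the density by $(2\rho\Gamma/T_l)^q$. Since $m\ge4$ in this case, $q\le m-2$, and the claim follows.

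Each such term is thus at most $C\,\Gamma^{m-2}R^{m-2q}\prod_is_{u_i}$ in absolute value. By (4), the terms with a given $q$ contribute at most $C\,\Gamma^{m-2}R^{m-q}P^q$.

**Step 6: Conclude.** Combining (3) with Steps 4 and 5, and using $R\le P$, gives
$$\mathbb E\,\Theta^m\le Cr\Big(\frac{R^m\Gamma}\Lambda+\Gamma^{m-2}(R/P)^{m/2}\Big)\le\frac CP+C(\log P)^{m/2}\,P^{\frac{m-2}{m-1}-\frac{2m}{m+6}}.$$
The second inequality uses $\Gamma\le CP^{1/(m-1)}$ and $r\le P^{m/(m+6)}$. The last exponent equals $-\frac12$, $-\frac2{15}$ and $-\frac15$ for $m=2,4,6$, and is below $-\frac17$ for $m\ge8$. So $\mathbb E\,\Theta^m\le P^{-1/8}$ for large $L$. Markov's inequality gives $\Pr[\Theta>\theta]\le P^{-1/16}$. ∎

## C The reduction and the proof of Theorem 1

### C.1 From anchor systems to languages

**Proposition 6 (Reduction).** Fix $m$ and $J$. Consider a sequence of anchor systems in which any two blocks are equal or disjoint, and each block is identified with the set $Y$ of Appendix B, with $P\to\infty$. Put $k=P\mu+a$. Assume:

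1. The parameters and an integer $r$ satisfy
$$a=o(P\mu),\qquad r\le P^{m/(m+6)},\qquad r\eta=o(1),\qquad\kappa k=o\big(P^{J/(16m)}\big). \tag{5}$$
2. The tokens have distinct feature vectors in $\mathbb R^{h_1}$. For each $x$, some affine function $\Phi_x$ of the features is positive exactly on $A_x$ and, within the union of all blocks, vanishes exactly on $Y_x$.

Then there are languages with support size $k$ and ranking dimension at most $h_1+h_2$, where $h_2$ depends only on $m$ and equals $5$ for $m=2$. On these languages, every head of dimension at most $r-2$ satisfies
$$\mathcal L_W(S)\ge\log T-o(\log d)\qquad\text{with probability }1-o(1).$$

*Proof.*

**Step 1: Define the language and rank it.** Draw $x$ and $\psi_1,\dots,\psi_J$ independently, and view the graph $B$ as a subset of $Y_x$. Tokens in blocks have coordinates $(u,v)$. Give every other token an arbitrary $u\in U$ and $v=-1$.

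Almost surely, no $\phi(u)$ is an integer. For large enough $\lambda$, the score
$$\lambda\Phi_x-\big(v-\phi(u)-\tfrac12\big)^2$$
then exceeds $-\frac14$ exactly on $A_x\cup B$, a set of at most $k$ tokens.

Up to a constant, this score is linear in the $h_1$ features and the nonconstant monomials of degree at most $2m-2$ in $(u,v)$. Let $h_2$ be the number of these monomials, which is $5$ for $m=2$. Since the feature vectors are distinct, a small generic perturbation of the embedding removes all ties and keeps $A_x\cup B$ on top.

Let $S$ be the resulting top-$k$ set, with one choice fixed for each possible pair $(x,B)$. This defines a language of ranking dimension at most $h_1+h_2$, with $S\supseteq A_x\cup B$.

**Step 2: Bound the surprisal on a band.** Fix a head and let $V$ be its surprisal subspace. By Lemma 3 and (5), the set $E_x$ has density $o(1)$ with probability $1-o(1)$. Condition on such an $x$. Since $E_x$ does not depend on the $\psi_l$, Proposition 4 applies to $V$ restricted to $Y_x$, with $E=E_x$.

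Work on the event of that proposition, and let $G$ be any surprisal of the head. Nonnegativity gives
$$\sum_{A_x}G\le k\langle G\rangle_S,\qquad\langle G\rangle_B\le\frac k{P\mu}\langle G\rangle_S.$$
Lemma 3, Proposition 4 and (5) then yield
$$\langle G1_\Omega\rangle_{X_0}\le\Big(\frac k{(1-\theta)P\mu}+2\kappa k\theta^J\Big)\langle G\rangle_S=(1+o(1))\langle G\rangle_S.$$

**Step 3: Use the normalization.** Since $\sum_\Omega\exp(-G)\le1$, Jensen's inequality gives $\langle G\rangle_\Omega\ge\log|\Omega|$. Also $|\Omega|=(1-o(1))|X_0|=(1-o(1))kT$. Hence
$$\langle G\rangle_S\ge(1-o(1))\log(kT),$$
simultaneously for all embeddings. Subtract $\log k$ as in (1), and use $kT\le2d$.

All error terms depend only on the parameters in (5), so they are uniform over heads. ∎

### C.2 Proof of Theorem 1

**Step 1: Choose the parameters.** Choose an even $m$ with $m/(m+6)>1-\varepsilon$, and put $J=32m$. Choose an integer $C_0$ with
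$$(m+3)J+2\le\tfrac\varepsilon2(C_0+1).$$
Let $\gamma=\varepsilon/(4C_0)$ and $K=2^{\nu C_0}$, and choose an integer $q$ with $q^\gamma\ge2^{\nu+1}$. These constants depend only on $\varepsilon$. For $n\to\infty$, put
$$L=2^n,\qquad P=2^{\nu n},\qquad\mu=1,\qquad T=P^{C_0-1-(m+3)J},\qquad N=\lfloor P^{1-\varepsilon/2}\rfloor.$$
Then $|Y|=P^{C_0}=K^n$.

A word of $[q]^n$ agrees in more than $\gamma n$ positions with at most $2^nq^{(1-\gamma)n}$ words. Since $(q^\gamma/2)^n\ge N$, a greedy choice gives a code $\mathcal C\subseteq[q]^n$ of size $N$ whose words pairwise agree in at most $\gamma n$ positions. The vocabulary is $\mathcal C\times[K]^n$, so $d\le P^{C_0+1}$.

**Step 2: Define the anchor system.** Draw a uniform table $z\in[K]^{[n]\times[q]}$ and an independent uniform word $s\in\mathcal C$. Write $z|_t=(z_{i,t_i})_{i\le n}$, and set
$$F=\{(t,z|_t):t\in\mathcal C\},\qquad j=(s,z|_s).$$
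The label $x$ consists of $s$ and all entries of $z$ except the entries $z_{i,s_i}$. Let $Y_x=\{s\}\times[K]^n$ and
$$A_x=\{(t,y):\ t\ne s,\ \text{and } y_i=z_{i,t_i}\text{ whenever }t_i\ne s_i\}.$$

Property (A1) holds by construction. Since $s$ is independent of $F$, (A2) holds with $\eta=1/N$. We take $\kappa=1$. Finally, $|A_x|\le NK^{\gamma n}\le P^{1-\varepsilon/4}$, so we take $a=\lceil P^{1-\varepsilon/4}\rceil$.

**Step 3: Define the features.** Use the $nqK$ indicators of the values of the pairs $(t_i,y_i)$, and put
$$\Phi_x(t,y)=\sum_{i:\,t_i\ne s_i}\Big(1-(n+1)\,1[y_i\ne z_{i,t_i}]\Big).$$
This function is linear in the features. It is positive on $A_x$, zero on $Y_x$ and negative elsewhere.

**Step 4: Conclude.** We have $P\le k\le2P$. Take $r=\lfloor k^{1-\varepsilon}\rfloor+2$. Then $r\le P^{m/(m+6)}$ for large $n$, $r\eta=O(P^{-\varepsilon/2})$, and $\kappa k=o(P^2)$. So (5) holds. Moreover,
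$$\frac{\log T}{\log d}\ge1-\frac{(m+3)J+2}{C_0+1}\ge1-\frac\varepsilon2 .$$
Proposition 6 gives the loss bound, with ranking dimension at most $nqK+h_2=O_\varepsilon(\log k)$. ∎

## D Number fields and the proof of Theorem 2

### D.1 The lattice of algebraic integers

We use Martinet's theorem [19], in the form stated in [13, Theorem 3.2]. There is an absolute constant $D$ such that, for infinitely many $n$, some totally real number field of degree $n$ has discriminant $\Delta\le D^n$.

The $n$ real embeddings identify its ring of integers $\mathcal O$ with a lattice in $\mathbb R^n$ of covolume $\Delta^{1/2}$. Multiplication is coordinatewise, and each coordinate is an injective ring homomorphism. The dual lattice is the inverse different, so its nonzero elements satisfy $\prod_i|\xi_i|\ge1/\Delta$. In this appendix $\|\cdot\|$ is the sup norm, and $\mathcal O(M)=\{y\in\mathcal O:\|y\|\le M\}$.

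**Lemma 7 (Bounded covering radius).** Every point of $\mathbb R^n$ is within distance $R_0=11D$ of $\mathcal O$.

We prove the lemma in Appendix D.3. It gives a fundamental domain inside $[-R_0,R_0]^n$, and hence two counting rules.

- A set contains at most $\Delta^{-1/2}$ times as many lattice points as the volume of its $R_0$-neighborhood. The same holds for $\mathcal O^2\subset\mathbb R^{2n}$, with factor $\Delta^{-1}$.
- A box with sides $\ell_i\ge2R_0$ contains at least $\Delta^{-1/2}\prod_i(\ell_i-2R_0)$ lattice points.

### D.2 Proof of Theorem 2

Let $\gamma=10^{-5}$, and let $Q$ be a large constant such that $Q^\gamma$ is an integer. Below, $C$ denotes absolute constants, independent of $Q$ and $n$. The symbol $\delta$ denotes quantities that tend to $0$ as $Q\to\infty$, uniformly in $n$. We first fix $Q$ large and then let $n\to\infty$.

**Step 1: Define the vocabulary and the blocks.** By Hoeffding's inequality and a union bound, there are $N=\lfloor\exp(\gamma^2n/2)\rfloor$ vectors in $\{\pm1\}^n$ that pairwise agree in between $(\frac12-\gamma)n$ and $(\frac12+\gamma)n$ coordinates. Multiply them by $Q$ and round to $\mathcal O$ using Lemma 7. This gives a set $\mathcal C\subset\mathcal O$ of size $N$.

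For distinct $s,t\in\mathcal C$, we have $|t_i+s_i|\ge Q$ where their signs agree, and $|t_i-s_i|\ge Q$ elsewhere. Also $\|t\|\le Q+R_0$ and $\|t^2-Q^2\|\le CQ$.

The vocabulary is
$$\mathcal C\times\mathcal O(2Q^2)\times\mathcal O(2Q^{2+2\gamma}),$$
so $d\le Q^{(4+3\gamma)n}$. Let $\mathcal Y=\mathcal O(Q^2)$ and $\mathcal Z=\mathcal O(Q^{2+2\gamma})$. In the notation of Appendix B, take
$$m=2,\qquad J=256,\qquad P=L=Q^{\gamma n},\qquad T=Q^{(1/2-1285\gamma)n}.$$
Then $\Lambda=P^5$ and $T_J=Q^{(1/2-5\gamma)n}$.

Put $\mu=\lfloor|\mathcal Y|/(PT_J)\rfloor$. Fix a set $\mathcal Y_0\subseteq\mathcal Y$ of size $PT_J\mu\ge|\mathcal Y|/2$, and identify it with $Y$. The counting rules give
$$C^{-n}Q^{(3/2+5\gamma)n}\le P\mu\le C^nQ^{(3/2+5\gamma)n}. \tag{6}$$

**Step 2: Define and count the anchors.** The label $x=(s,y_0,\alpha)$ is uniform on $\mathcal C\times\mathcal Y\times\mathcal Z$. Put $Y_x=\{s\}\times\mathcal Y_0\times\{\alpha\}$. Let $A_x$ be the set of tokens $(t,y',\beta)$ with
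$$t\ne s,\qquad(t-s)(y'-y_0)=\beta-\alpha. \tag{7}$$

An anchor is determined by $(t,y')$. Where the signs of $s$ and $t$ differ, (7) gives $|y'_i-y_{0,i}|\le3Q^{1+2\gamma}$. Elsewhere $|y'_i|\le2Q^2$. Therefore
$$|A_x|\le NC^n\,Q^{(1+2\gamma)(1/2-\gamma)n}\,Q^{2(1/2+\gamma)n},$$
and we may take $a\le C^nQ^{(3/2+2\gamma)n}$. By (6), $a=o(P\mu)$.

**Step 3: Define the frame and check (A1).** Draw $y$ uniformly from $\mathcal Y_0$ and set $j=(s,y,\alpha)$. Draw $b_1$ uniformly among the lattice points within distance $Q^\gamma$ of $(y-y_0)/(2s)$. Define the following elements of $\mathcal O$:
$$b_0=y-b_1s,\qquad b_2=y-y_0-2b_1s,\qquad b_3=\alpha-b_2s-b_1(s^2-Q^2).$$
The frame is $F=\{(t,y_t,\beta_t):t\in\mathcal C\}$, where
$$y_t=b_0+b_1t,\qquad\beta_t=b_3+b_2t+b_1(t^2-Q^2).$$
It depends only on $b=(b_0,b_1,b_2,b_3)$, and its element with $t=s$ is $j$. For every $t$,
$$y_t-y_0=b_2+b_1(t+s). \tag{8}$$
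Multiplying by $t-s$ gives $(t-s)(y_t-y_0)=\beta_t-\alpha$, which is the equation in (7).

It remains to check that $F$ lies in the vocabulary. We have $\|b_1\|\le2Q$, together with $b_0+b_1s=y$ and $b_0-b_1s=y_0+b_2$. In every coordinate $i$, this gives
$$|b_{2,i}|\le(1+\delta)\,2Q^{1+\gamma},\qquad|b_{0,i}|+Q|b_{1,i}|\le(1+\delta)Q^2,\qquad|b_{3,i}|\le(1+\delta)Q^{2+2\gamma}. \tag{9}$$
So $\|y_t\|\le(1+\delta)Q^2$ and $\|\beta_t\|\le(1+\delta)Q^{2+2\gamma}$. This proves (A1).

**Step 4: Check (A2).** The region (9) does not depend on $s$. In each coordinate it is the product of a rhombus and two intervals. Up to factors $1+\delta$, their measures are $2Q^3$, $4Q^{1+\gamma}$ and $2Q^{2+2\gamma}$. This remains true after enlargement by $R_0$. So the number of possible tuples $b$ is at most
$$\Delta^{-2}\big((1+\delta)\,16\,Q^{6+3\gamma}\big)^n.$$

Given $s$, the tuple $b$ determines $(y_0,y,\alpha,b_1)$. These four variables are drawn uniformly from the lattice points of cubes with sides $2Q^2$, $2Q^2$, $2Q^{2+2\gamma}$ and $2Q^\gamma$. The one exception is that $y$ is restricted to $\mathcal Y_0$, which costs a factor of at most $2$. So, given $s$, each tuple has probability at most
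$$2\Delta^2\big((1-\delta)\,16\,Q^{6+3\gamma}\big)^{-n}.$$

A map $\sigma$ guesses a single value of $s$ for each tuple. Hence
$$\Pr[\sigma(F)=j]\le\frac2N\Big(\frac{1+\delta}{1-\delta}\Big)^n\le N^{-1/2}$$
for $Q$ and $n$ large. We take $\eta=N^{-1/2}$.

**Step 5: Check (A3).** Fix $x$ and an anchor $(t,y',\beta)$. If this anchor lies in $F$, then $y=y'-b_1(t-s)$, so $b_1$ determines $y$.

Where the signs of $s$ and $t$ agree, (8) and (9) confine $b_{1,i}$ to a fixed interval of length $6Q^\gamma$. Elsewhere $|b_{1,i}|\le2Q$. This leaves at most $C^nQ^{(1/2+2\gamma)n}$ pairs $(y,b_1)$. Given $x$, each pair has probability at most $C^nQ^{-(2+\gamma)n}$. So we may take $\kappa=C^nQ^{-(3/2-\gamma)n}$.

**Step 6: Define the features.** Fix one real embedding and regard elements of $\mathcal O$ as real numbers. For a token $(t,y,\beta)$, the expression
$$\Pi_x=(t-s)(y-y_0)-\beta+\alpha=(ty-\beta)-sy-y_0t+(sy_0+\alpha)$$
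is affine in the three numbers $t$, $y$ and $ty-\beta$, which determine the token. Take as features the $h_1=9$ nonconstant monomials of degree at most two in these numbers.

For large $\lambda$, the function $\Phi_x=(t-s)^2-\lambda\Pi_x^2$ is positive exactly on $A_x$. It vanishes exactly when $t=s$ and $\beta=\alpha$. This is assumption 2 of Proposition 6.

**Step 7: Conclude.** Take $r=\lfloor N^{1/4}\rfloor$. Then $r\le P^{1/4}$ and $r\eta=o(1)$. By (6) and Step 5,
$$\kappa k\le C^nQ^{6\gamma n}\le P^7=o(P^8),$$
and $J/(16m)=8$. So (5) holds.

Proposition 6 gives languages of ranking dimension at most $9+5=14$. The loss bound follows from
$$\frac{\log T}{\log d}\ge\frac{1/2-1285\gamma}{4+3\gamma}>0.12>\frac19 .$$
Finally, with $c=\gamma^2/(50\log Q)$, we have $d^c\le\exp(\gamma^2n/10)\le r-2$ for large $n$. ∎

### D.3 Proof of Lemma 7

Let $f$ be the density of the sum of three independent uniform points of $[-7D/2,7D/2]^n$. It is continuous and supported in $[-R_0,R_0]^n$. For a nonzero dual vector $\xi$, we have $\prod_i|D\xi_i|\ge1$. The Fourier transform of $f$ therefore satisfies
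$$|\mathcal Ff(\xi)|\le\prod_i\min\big(1,|7D\xi_i|^{-3}\big)\le7^{-n}\prod_i\min\big(1,|D\xi_i|^{-2}\big).$$

The same product bound shows that a half-open cube of side $1/D$ contains at most one dual vector. Summing over the grid of such cubes gives
$$\sum_{\xi\ne0}|\mathcal Ff(\xi)|\le7^{-n}\big(2+\pi^2/3\big)^n<1=\mathcal Ff(0).$$
By Poisson summation, $\sum_{y\in\mathcal O}f(w-y)>0$ for every $w\in\mathbb R^n$. So some lattice point lies within distance $R_0$ of $w$. ∎
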